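\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp rates for the global approximation\\ of the running maximum by signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast linear functions of the time-extended signature, truncated at level $N$, approximate the running maximum on the weighted space of stopped $\alpha$-H\"older paths. For every $\alpha\in(0,1]$ and every weight $\exp(\beta|x|_\alpha^\gamma)$ with $\gamma>1$, the best error is $N^{-\kappa+o(1)}$ with an explicit exponent $\kappa$ that has three regimes. On the H\"older unit ball, $\kappa$ equals $2\alpha/(1+\alpha)$ for $\alpha\le 1/2$, $4\alpha/3$ for $1/2\le\alpha\le 3/4$, and $1$ for $\alpha\ge 3/4$. We also find the exponent for general polynomials of degree $N$ on path space, which on the unit ball is strictly larger exactly when $\alpha<3/4$. The lower bound rests on a complex time change of the path. The upper bounds use a dissipative path development in a Hilbert space and nested Poisson partitions.
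\end{abstract}

\tableofcontents

\section{Introduction}

We study the truncation level that a linear function of the signature needs in order to reproduce the \emph{running maximum} $M(x)=\max_s x(s)$ of a scalar path, with an error that is controlled on the whole path space.

The approximation of a kink by polynomials goes back to Sergei Bernstein, who showed in \cite{bernstein} that the best error of degree $N$ for $|u|$ on $[-1,1]$ is of order $1/N$. On the real line with weight $\exp(|u|^\gamma)$, the rate for Lipschitz functions becomes $N^{-(1-1/\gamma)}$ (see \cite{lubinsky}). On path space, the role of monomials is played by the iterated integrals of Kuo-Tsai Chen \cite{chen}. The running maximum is a natural counterpart of Bernstein's kink, to which it reduces on straight lines, and it underlies lookback and barrier options.

Linear functions of the signature are universal on compact sets of paths (see, e.g., \cite{levin}). Cuchiero, Schmocker and Teichmann proved in \cite[Theorem~5.4]{cst} that they are also \emph{globally} universal on H\"older spaces with an exponential weight. The first functional on which they test this is the running maximum, which they fit with one coefficient vector for all times (see \cite[Section~7]{cst}). Their theorem is qualitative, and we ask for the best error attainable in this example at level $N$.

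For the weight $\exp(\beta|x|_\alpha^\gamma)$, we show in Theorem~\ref{ThmMain} that this error is $N^{-\kappa+o(1)}$, where
\begin{equation}\label{EqKappa}
\kappa=\theta\,\min\left\{1,\ \frac{2\alpha}{1+\min(\alpha,\theta/2)}\right\},\qquad \theta=1-\frac1\gamma .
\end{equation}
If integrations with respect to time are not counted, so that only the degree in $x$ is restricted, the exponent is $\theta\min(1,2\alpha)$. The denominator in \eqref{EqKappa} therefore measures a cost specific to signatures. It arises because a truncated signature is polynomial not only in the increments of the path, but also in the \emph{durations} of its pieces.

There is by now a substantial literature on global approximation by signatures. We refer to \cite{st} for the approximation of derivatives, to \cite{cp} for discrete-time signatures, to \cite{ckm} for infinite dimensional rough paths, and to \cite[Theorem~19.5]{zhao} for sharp conditions on the weight. These works concern density. Rates in the truncation level were obtained in \cite{horvath} in mean square for smooth functionals of diffusions, and in \cite{abijaber} for functionals given by a signature series. To our knowledge, the uniform rate for the running maximum has not been determined before, even on a compact H\"older ball.

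Several of our ideas come from complexity theory. Nisan and Szegedy \cite{ns} showed that the OR of $n$ bits has approximate degree of order $\sqrt n$, and we use their argument by symmetrization and Markov's inequality. The related quadratic quantum speed-up for maximizing a H\"older function is due to Go\'cwin \cite{gocwin}, and our recursion over scales follows the pattern of \cite{aa}. The exponent $3/4$ that appears in our proofs was suggested by the approximate degree of the surjectivity function, found by Sherstov \cite{sherstov} and by Bun, Kothari and Thaler \cite{bkt}. There, as here, many inputs share a common budget. Moreover, we use moment-matched mixtures as in \cite{lns}, a curve argument related to the inscribed ellipses of \cite{sarantopoulos}, and path developments in the spirit of \cite{hl,cl}. The new ingredients are the complex time change in Lemma~\ref{LemTimeChange} and the two constructions in Section~\ref{SecUpper}.

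\subsection{Motivational examples}

We illustrate \eqref{EqKappa} with three examples. The first is uniform approximation on the H\"older unit ball, which corresponds to $\gamma=\infty$. Up to a factor $N^{o(1)}$, the best errors are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $0<\alpha\le\frac12$ & $\frac12\le\alpha\le\frac34$ & $\frac34\le\alpha\le1$\\ \hline
signature of level $N$ & $N^{-2\alpha/(1+\alpha)}$ & $N^{-4\alpha/3}$ & $N^{-1}$\\
polynomials of degree $N$ & $N^{-2\alpha}$ & $N^{-1}$ & $N^{-1}$
\end{tabular}
\end{center}
At the Brownian threshold $\alpha=1/2$, the signature thus converges like $N^{-2/3}$.

In the second example, we take the values $\alpha=0.4$ and $\gamma=2$ of \cite[Section~7]{cst}. Then $\kappa=8/25$, compared with $2/5$ for general polynomials and with $4/7$ for the signature on the unit ball.

The third example concerns pricing from expected signatures (see \cite{lnp}). Suppose that two laws on the H\"older unit ball have the same expected signature up to level $N$. Then the first row of the table gives the largest possible difference between their lookback prices $\E[M]$ (see Corollary~\ref{CorPrices}).

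Section~\ref{SecSetting} introduces the setting and Section~\ref{SecPoly} collects estimates for polynomials of one variable. The lower and upper bounds are proved in Sections~\ref{SecLower} and~\ref{SecUpper}, with one proof deferred to Appendix~\ref{AppStep}, and are combined in Section~\ref{SecMain}.

\subsection{Notation}

We write $\ii$ for the imaginary unit and $\Sigma_k(\tau)=\{0<t_1<\dots<t_k<\tau\}$, with the conventions $t_0=0$ and $t_{k+1}=\tau$. For $k=0$, integration over $\Sigma_k(\tau)$ means evaluation.

A \emph{path} is a continuous function $x:[0,\tau]\to\mathbb R$ with $x(0)=0$, and $\tau\ge0$ is its \emph{duration}. For $\alpha\in(0,1]$ we set
\[
M(x)=\max_{0\le s\le\tau}x(s),\qquad |x|_\alpha=\sup_{0\le s<t\le\tau}\frac{|x(t)-x(s)|}{(t-s)^\alpha},
\]
where $\sup\emptyset=0$. For $J=[s,t]\subseteq[0,\tau]$, the \emph{piece} $x^J$ is the path $x(s+\cdot)-x(s)$ of duration $|J|=t-s$. The constants $c,C>0$ may change from line to line. They depend only on $\alpha,\beta,\gamma$ and on the auxiliary parameters $\delta,H$ of Section~\ref{SecUpper}. The same holds for the thresholds in ``for large $N$'' and ``for large $m$''.

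\section{Weighted path spaces and linear functions of the signature}\label{SecSetting}

Let $\Lambda^\alpha_T$ be the set of paths $x$ of duration at most $T$ with $|x|_\alpha<\infty$. This is the space of stopped paths of \cite{cst}, restricted to scalar paths starting at zero. For $\beta>0$ and $\gamma\in(1,\infty)$, we use the weight
\[
\psi(x)=\exp\big(\beta|x|_\alpha^\gamma\big).
\]
To include the unit ball, we also allow $\gamma=\infty$. In this case $\beta=1$, and $\psi(x)=1$ if $|x|_\alpha\le1$ and $\psi(x)=\infty$ otherwise. Throughout, $\theta=1-1/\gamma\in(0,1]$.

\begin{definition}
Consider words in the letters $0$ (time) and $1$ (space). For $I=1^{n_0}01^{n_1}0\cdots01^{n_k}$ with $n_j\ge0$, the \emph{signature coordinate} of a path $x$ of duration $\tau$ is
\begin{equation}\label{EqSig}
S_I(x)=\int_{\Sigma_k(\tau)}\prod_{j=0}^k\frac{(x(t_{j+1})-x(t_j))^{n_j}}{n_j!}\,dt .
\end{equation}
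A finite real linear combination of the $S_I$ has \emph{level} at most $N$ if it uses only words of length at most $N$. It has \emph{degree} at most $N$ if it uses only words with at most $N$ letters $1$. We denote the corresponding spaces by $\mathcal S_N$ and $\mathcal P_N$, so that $\mathcal S_N\subseteq\mathcal P_N$.
\end{definition}

For paths of finite variation, \eqref{EqSig} is the usual iterated integral of $t\mapsto(t,x(t))$. For continuous semimartingales it is the Stratonovich one. We study the best errors
\[
E_N=\inf_{P\in\mathcal S_N}\sup_{x\in\Lambda_1^\alpha}\frac{|M(x)-P(x)|}{\psi(x)},\qquad
E_N^*=\inf_{P\in\mathcal P_N}\sup_{x\in\Lambda_1^\alpha}\frac{|M(x)-P(x)|}{\psi(x)} .
\]

\begin{remark}
By \eqref{EqSig}, the homogeneous $\alpha$-H\"older rough path norm of this canonical lift of $(t,x(t))_{t\in[0,1]}$ is comparable to $1+|x|_\alpha$. Since our exponents do not depend on $\beta$, they also apply to the weight of \cite[Section~5.2]{cst} evaluated on canonical lifts.
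\end{remark}

\begin{lemma}\label{LemAlg}
The signature coordinates have the following properties.
\begin{enumerate}
\item Linear functions of the signature form an algebra, in which level and degree are subadditive under products.
\item Let $\Phi$ be a polynomial in the signature coordinates of the pieces $x^{[t_0,t_1]},\dots,x^{[t_k,t_{k+1}]}$. Suppose that the words in each monomial have, in total, at most $N$ letters and at most $D$ letters $1$. Then $x\mapsto\int_{\Sigma_k(\tau)}\Phi\,dt$ has level at most $N+k$ and degree at most $D$.
\item Replacing $x$ by $a\,x(\cdot/b)$ multiplies $S_I$ by $a^nb^k$, where $I$ has $n$ letters $1$ and $k$ letters $0$.
\item On piecewise linear paths with a given number of segments, every $P\in\mathcal S_N$ is a polynomial of total degree at most $N$ in the increments and the durations of the segments. For fixed durations, every $P\in\mathcal P_N$ is a polynomial of degree at most $N$ in the increments.
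\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the shuffle identity (see \cite{fv}), which extends to continuous paths by uniform approximation. For (ii), part (i) reduces the claim to $\Phi=\prod_jS_{I_j}(x^{[t_j,t_{j+1}]})$, whose integral is $S_{I_00I_10\cdots0I_k}(x)$. Part (iii) and the second claim of (iv) follow from \eqref{EqSig}. The first claim of (iv) is Chen's identity, which writes the signature as the tensor product of the exponentials of the segments.
\end{proof}

The quantities $t_j$ and $x(t_j)$ are sums of one-letter coordinates of the pieces, so they may appear in $\Phi$.

\section{Weighted polynomial estimates}\label{SecPoly}

\subsection{Classical results}

We use the following known facts. For (i) and (ii) see \cite{dl}, for (iii) see \cite{bernstein}, and for (iv) see \cite[Theorem~4.1]{sv}.

\begin{theorem}\label{ThmClassical}
Let $f$ be a real polynomial of degree at most $n$, where $n\ge1$.
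\begin{enumerate}
\item (Chebyshev) For real $|w|\ge1$, we have $|f(w)|\le(2|w|)^n\max_{[-1,1]}|f|$.
\item (Markov) We have $\max_{[0,1]}|f'|\le2n^2\max_{[0,1]}|f|$.
\item (Bernstein) We have $\max_{|u|\le1}|f(u)-\max(u,0)|\ge c/n$.
\item For all $A,V\ge1$, there is a polynomial of degree at most $C\sqrt{V(V+A)}$ that differs from $e^{-u}$ by at most $e^{-V}$ on $[0,A]$.
\end{enumerate}
\end{theorem}

\subsection{Estimates adapted to the weight}

The first lemma serves the lower bounds and the other two serve the upper bounds.

\begin{lemma}\label{LemCont}
There is a constant $C_0=C_0(\beta)$ with the following property. Let $N\ge2$, $j\ge1$ and $A=\max(1,N/j)$. If a real polynomial $f$ of degree at most $2N$ satisfies $|f(w)|\le\exp((\beta+1)j\sqrt{1+w^2})$ on $[-A,A]$, then $|f(\ii)|\le N^{C_0j}$.
\end{lemma}
\begin{proof}
For $f\ne0$ we have the Poisson inequality
\[
\log|f(\ii)|\le\frac1\pi\int_{\mathbb R}\frac{\log|f(w)|}{1+w^2}\,dw,
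\]
which can be checked on linear factors. The range $|w|\le A$ contributes at most $Cj\log(3A)$. For $|w|>A$, Theorem~\ref{ThmClassical}~(i) gives $\log|f(w)|\le2(\beta+1)jA+2N\log(2|w|/A)$, so this range contributes at most $C(j+N/A)$. It remains to use $N/A\le j$ and $A\le N$.
\end{proof}

\begin{lemma}\label{LemTaylor}
Let $\gamma<\infty$ and $L\ge1$, and let $X\ge(e^2L)^{1/\theta}$ be an integer. Then, for all $a\ge0$ and real $|v|\le La$,
\[
\Big|e^{\ii v}-\sum_{j<X}\frac{(\ii v)^j}{j!}\Big|\le e^{-X}\exp(a^\gamma).
\]
\end{lemma}
\begin{proof}
The left-hand side is at most $|v|^X/X!\le(eLa/X)^X$. Since $a^X\le X^{X/\gamma}\exp(a^\gamma)$, this is at most $(eLX^{-\theta})^X\exp(a^\gamma)$.
\end{proof}

\begin{lemma}\label{LemFejer}
There is a complex random variable $\zeta$ with $\re\zeta=|\zeta|^2\le1$ whose moments $b_k=\E[\zeta^k]$ satisfy $b_1=1/e$ and $0<b_k\le1/k!$. Moreover, for $\mu\ge1$ and integers $k_0\ge4\sqrt\mu$,
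\begin{equation}\label{EqTail}
\sum_{k\ge1}b_k\frac{\mu^k}{k!}\le e^{2\sqrt\mu},\qquad\sum_{k>k_0}b_k\frac{\mu^k}{k!}\le2^{-k_0}.
\end{equation}
\end{lemma}
\begin{proof}
Let $U$ have the Fej\'er density $(1-\cos u)/(\pi u^2)$, whose characteristic function is $\max(1-|s|,0)$, and set $\zeta=1/(1+\ii U)$. Writing $\zeta^k=\int_0^\infty e^{-(1+\ii U)s}\frac{s^{k-1}}{(k-1)!}ds$, we obtain
\[
b_k=\int_0^1(1-s)e^{-s}\frac{s^{k-1}}{(k-1)!}\,ds .
\]
This gives the claims on $b_k$. Finally, $\sum_k\mu^k/k!^2\le(\sum_k\mu^{k/2}/k!)^2$, and $\mu^k/k!^2\le(e\sqrt\mu/k)^{2k}\le2^{-k}$ for $k\ge4\sqrt\mu$.
\end{proof}

Averaging over $\zeta$ thus allows us to truncate an exponential series of size $\mu$ after $O(\sqrt\mu)$ terms. Since $\zeta$ stays in the right half-plane, it preserves dissipativity.

\section{Lower bounds on weighted path spaces}\label{SecLower}

In this section all paths have duration $1$, and $\mathcal E(P)$ denotes the supremum of $|M-P|/\psi$ over such paths. In proving lower bounds we may assume $\mathcal E(P)\le1$. Then $|P(x)|\le\psi(x)+|x|_\alpha$, and hence, for every $a\ge1$,
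\begin{equation}\label{EqApriori}
|x|_\alpha\le a^{1/\gamma}\quad\Longrightarrow\quad|P(x)|\le e^{(\beta+1)a}.
\end{equation}
With $C_0$ from Lemma~\ref{LemCont}, we set $r=\lceil(C_0+4)\log_2N\rceil$.

\subsection{Straight lines}

\begin{proposition}\label{PropLines}
For large $N$, every $P\in\mathcal P_N$ satisfies $\mathcal E(P)\ge cN^{-\theta}/\log N$.
\end{proposition}
\begin{proof}
Let $p(u)$ be the value of $P$ on the path $t\mapsto ut$, which has H\"older seminorm $|u|$ and maximum $\max(u,0)$. Then $p$ is a polynomial of degree at most $N$. Put $h=N^{-\theta}/2$ and let $z\in\mathbb C$ with $|z|\le h$. For real $|w|\le N$ and $s=\sqrt{1+w^2}$, we have $|\re z+w\im z|\le hs\le s^{1/\gamma}$. By \eqref{EqApriori}, Lemma~\ref{LemCont} with $j=1$ applies to $w\mapsto p(\re z+w\im z)$ and yields $|p(z)|\le N^{C_0}$.

By Cauchy's estimates, $p$ differs on $[-h/2,h/2]$ from its Taylor polynomial of degree $r$ by at most $N^{C_0}2^{-r}\le N^{-4}$. Theorem~\ref{ThmClassical}~(iii) now gives $e^\beta\mathcal E(P)+N^{-4}\ge ch/r$.
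\end{proof}

\subsection{Tents and a complex time change}

We treat two cases at once. In the first, $P\in\mathcal S_N$ and $\bar\alpha=\min(\alpha,\theta/2)$. In the second, $P\in\mathcal P_N$ and $\bar\alpha=0$. We set
\[
k=\big\lceil N^{\theta/(1+\bar\alpha)}\big\rceil,\qquad n=16rk^2,\qquad\varepsilon=n^{-\alpha}/32 .
\]
For $u\in\mathbb R^n$ and durations $\tau_i>0$ with $\sum_i\tau_i\le1$, let $x_{\tau,u}$ consist of $n$ consecutive symmetric tents, followed by a flat segment up to time $1$. The $i$-th tent has duration $\tau_i$ and signed height $\varepsilon u_i$. A single tent has H\"older seminorm at most $2\varepsilon|u_i|\tau_i^{-\alpha}$, and the path vanishes at the ends of each tent. Therefore
\begin{equation}\label{EqTent}
|x_{\tau,u}|_\alpha\le4\varepsilon\max_i|u_i|\tau_i^{-\alpha}.
\end{equation}
Let $p(u)=P(x_{\tau,u})$ for the durations $\tau_1=\dots=\tau_n=1/(2n)$. This is a polynomial, which we extend to $\mathbb C^n$.

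\begin{lemma}\label{LemTimeChange}
Let $\mathcal E(P)\le1$, and let $S\subseteq\{1,\dots,n\}$ have $j\ge k$ elements. If $u\in\mathbb C^n$ satisfies $|u_i|\le1$ for all $i$ and $u_i\in\mathbb R$ for $i\notin S$, then $|p(u)|\le N^{C_0j}$.
\end{lemma}
\begin{proof}
Let $A=\max(1,N/j)$ and $u_i(w)=\re u_i+w\im u_i$. In the first case, we stretch the tents in $S$ by setting
\[
\tau_i(w)=\frac1{2n}+\frac{1+w^2}{4jA^2}\quad(i\in S),\qquad\tau_i(w)=\frac1{2n}\quad(i\notin S).
\]
In the second case, we set $\tau_i(w)=1/(2n)$ for all $i$. For real $|w|\le A$, the durations sum to at most $1$. By Lemma~\ref{LemAlg}~(iv), $f(w)=P(x_{\tau(w),u(w)})$ is a polynomial of degree at most $2N$. The stretching vanishes at $w=\ii$, so $f(\ii)=p(u)$.

Fix a real $|w|\le A$ and let $s=\sqrt{1+w^2}\le2A$. For $i\in S$, we have $|u_i(w)|\le s$ and
\[
\tau_i(w)^{-\alpha}\le4n^\alpha\Big(\frac{jA^2}{ns^2}\Big)^{\bar\alpha}.
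\]
This is clear in the second case. In the first, it follows from $4n\tau_i(w)\ge\max(1,ns^2/(jA^2))$ and $\bar\alpha\le\alpha$. Since $0\le\theta-2\bar\alpha\le1$, we obtain
\[
4\varepsilon|u_i(w)|\tau_i(w)^{-\alpha}\le\tfrac12s^{1/\gamma}s^{\theta-2\bar\alpha}A^{2\bar\alpha}(j/n)^{\bar\alpha}\le s^{1/\gamma}A^\theta(j/n)^{\bar\alpha}\le(js)^{1/\gamma}.
\]
The last step is immediate if $A=1$. If $A=N/j$, it follows from $N^\theta\le k^{1+\bar\alpha}\le j^{1-\bar\alpha}n^{\bar\alpha}$. The indices $i\notin S$ contribute at most $1/4$ to \eqref{EqTent}. Hence $|x_{\tau(w),u(w)}|_\alpha\le(js)^{1/\gamma}$, and the claim follows from \eqref{EqApriori} and Lemma~\ref{LemCont}.
\end{proof}

\begin{proposition}\label{PropTents}
In both cases, $\mathcal E(P)\ge cN^{-2\alpha\theta/(1+\bar\alpha)}(\log N)^{-3}$ for large $N$.
\end{proposition}
\begin{proof}
For $l$ uniform on $\{0,\dots,r-1\}$, let $\nu_0$ be the law of $\frac12\cos((2l+1)\pi/r)$ and let $\nu_1$ be the law of $\frac12\cos(2l\pi/r)$. Their moments of order less than $r$ agree, because an average over $r$ equally spaced angles integrates trigonometric polynomials of degree less than $r$ exactly. By Cauchy's estimates, every complex polynomial $f$ therefore satisfies
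\begin{equation}\label{EqMatch}
\Big|\int f\,d(\nu_1-\nu_0)\Big|\le2^{2-r}\max_{|z|\le1}|f(z)|.
\end{equation}
For $\lambda\in[0,1]$, let $\nu_\lambda=\nu_0+\lambda(\nu_1-\nu_0)$ and
\[
G(\lambda)=\int p\,d\nu_\lambda^{\otimes n}=\sum_{j=0}^nG_j\lambda^j,\qquad G_j=\sum_{|S|=j}\int p\ d\big((\nu_1-\nu_0)^{\otimes S}\otimes\nu_0^{\otimes S^c}\big).
\]

First, we show that $G$ is close to a polynomial of degree less than $k$. For $j\ge k$, we combine Lemma~\ref{LemTimeChange} with \eqref{EqMatch} in each variable of $S$. As $n\le N^3$ for large $N$, this gives $|G_j|\le(nN^{C_0}2^{2-r})^j\le2^{-j}$. Hence the terms with $j\ge k$ contribute at most $2^{1-k}$ on $[0,1]$.

Next, we compute the expected maximum. The two largest points in the union of the supports of $\nu_0$ and $\nu_1$ are $\frac12$ and $\frac12-\eta$, where $\eta=\sin^2(\pi/(2r))\ge r^{-2}$. Under $\nu_\lambda$, the first has mass $\lambda/r$, and the two together have mass at least $1/r$. Therefore
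\[
\Big|\int M(x_{\tau,u})\,\nu_\lambda^{\otimes n}(du)-\frac\varepsilon2+\varepsilon\eta\Big(1-\frac\lambda r\Big)^n\Big|\le\varepsilon e^{-n/r}=\varepsilon e^{-16k^2}.
\]
All these paths have $|x_{\tau,u}|_\alpha\le1$, so $|M-P|\le e^\beta\mathcal E(P)$ on them.

Now suppose that $e^\beta\mathcal E(P)\le\varepsilon\eta/10$. Both $2^{1-k}$ and $\varepsilon e^{-16k^2}$ are $o(\varepsilon\eta)$. Thus, for large $N$, there is a polynomial $f$ of degree less than $k$ with $|f(\lambda)-(1-\lambda/r)^n|\le1/5$ on $[0,1]$. It satisfies $f(0)\ge4/5$ and $f(r/n)\le e^{-1}+1/5<3/5$. Consequently $\max_{[0,1]}|f'|\ge n/(5r)=16k^2/5$, whereas Markov's inequality gives at most $12k^2/5$. This contradiction shows that $\mathcal E(P)\ge c\,\varepsilon\eta\ge ck^{-2\alpha}r^{-3}$.
\end{proof}

\section{Upper bounds on weighted path spaces}\label{SecUpper}

In this section, we fix $\gamma<\infty$ and $\delta\in(0,\alpha/5)$. We work with rescaled paths $y$ of duration at most $m$, where $m$ is a large integer.

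\subsection{Detectors}

We assemble the maximum from functionals that decide whether a given height has been reached.

\begin{definition}
Let $1\le g\le m$ and $R,\Delta,B\ge1$. A family $(P_z)_{z\in\mathbb Z}$ of linear functions of the signature is a \emph{$(g,R,\Delta,B)$-detector} if for all $y\in\Lambda_g^\alpha$ and $z\in\mathbb Z$:
\begin{enumerate}
\item[(D1)] $|P_z(y)|\le B\exp((|y|_\alpha/R)^\gamma)$,
\item[(D2)] $|P_z(y)|\le1/4$ whenever $|y|_\alpha\le1$ and $M(y)\le z-\Delta$,
\item[(D3)] $P_z(y)\ge3/4$ whenever $|y|_\alpha\le1$ and $M(y)\ge z+\Delta$.
\end{enumerate}
Its level and degree are the largest level and degree of its members.
\end{definition}

Since $0\le M(y)\le m$ if $|y|_\alpha\le1$, we can always take $P_z=1$ for $z\le0$ and $P_z=0$ for $z>m$. Only the heights $1\le z\le m$ require a construction.

\begin{lemma}\label{LemAmp}
Let $(P_z)$ be a $(g,R,\Delta,B)$-detector and $d=\lceil1536B^2\log m\rceil$. Define $W(y)=1$ if $|y|_\alpha\le R$, and $W(y)=\exp(d(|y|_\alpha/R)^\gamma)$ otherwise. Then there are polynomials $Q_z$ of degree at most $d$ in $P_z$ such that $|Q_z|\le W$ on $\Lambda_g^\alpha$. If moreover $|y|_\alpha\le1$, then $Q_z(y)\in[0,1]$, with $Q_z(y)\le m^{-3}$ in the situation of \textup{(D2)} and $Q_z(y)\ge1-m^{-3}$ in that of \textup{(D3)}.
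\end{lemma}
\begin{proof}
Let $p=\frac12+(P_z-\frac12)/(8B)$ and $Q_z=\sum_{j\ge d/2}\binom djp^j(1-p)^{d-j}$. If $|y|_\alpha\le R$, then $p\in[0,1]$ by (D1), so $Q_z$ is a binomial tail probability. In the situations of (D2) and (D3), $p$ lies at least $1/(32B)$ below, respectively above, $1/2$, and Hoeffding's inequality applies. If $|y|_\alpha>R$, then $|p|+|1-p|\le\exp((|y|_\alpha/R)^\gamma)$ by (D1), which gives $|Q_z|\le W$.
\end{proof}

\begin{lemma}\label{LemAssemble}
For large $m$, every $(m,1,m^\delta,m^\delta)$-detector of level $N$ and degree $D$ yields a functional $P$ of level at most $m^{3\delta}N$ and degree at most $m^{3\delta}D$ with $|M-P|\le5m^{5\delta-\alpha}\psi$ on $\Lambda_1^\alpha$.
\end{lemma}
\begin{proof}
Let $Q=\sum_{z=1}^mQ_z$ with $Q_z$ from Lemma~\ref{LemAmp}, where $d\le m^{3\delta}$. For $x\in\Lambda_1^\alpha$, set $y=m^{\alpha-4\delta}x(\cdot/m)\in\Lambda_m^\alpha$, so that $|y|_\alpha=m^{-4\delta}|x|_\alpha$. If $|y|_\alpha\le1$, we compare $Q_z(y)$ with the indicator of $z\le M(y)$ and find $|Q(y)-M(y)|\le2m^\delta+3$. If $|y|_\alpha>1$, then
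\[
|Q(y)|+M(y)\le m\exp(m^{3\delta}|y|_\alpha^\gamma)+m|y|_\alpha\le\exp(\beta m^{4\delta\gamma}|y|_\alpha^\gamma)=\psi(x).
\]
By Lemma~\ref{LemAlg}~(i) and (iii), $P(x)=m^{4\delta-\alpha}Q(y)$ has the required properties.
\end{proof}

For both constructions, we fix a symmetric probability measure $\sigma$ with a smooth density supported in $[-1,1]$, and let $K(a)=\int e^{\ii a\xi}\sigma(d\xi)$. This is a real, even Schwartz function with $|K|\le1$ and with $K\ge1/2$ on $[-1,1]$.

\subsection{Detectors from a dissipative path development}

In the first construction, the path moves an absorber along the real line, and we measure how much it disturbs a wave packet placed at height $z$.

\begin{proposition}\label{PropDev}
For large $m$, there is an $(m,1,m^\delta,m^\delta)$-detector of level at most $Cm^{(1+\alpha)/(2\theta)}$.
\end{proposition}
\begin{proof}
In $L^2(\sigma;\mathbb C)$, the unit vectors $v_a(\xi)=e^{\ii a\xi}$ satisfy $\langle v_a,v_b\rangle=K(a-b)$. Let $\Pi_a$ be the orthogonal projection onto $\mathbb Cv_a$. For a path $y\in\Lambda_m^\alpha$ of duration $\tau$, for $l\in\mathbb Z$ and $\lambda\in(0,1]$, and with $\zeta$ from Lemma~\ref{LemFejer}, we solve
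\[
f'(t)=-\lambda\zeta\,\Pi_{y(t)}f(t),\qquad f(0)=v_l,
\]
and define $T_{\lambda,l}(y)=\E[\re(1-\langle f(\tau),v_l\rangle)]$. Since $\re\zeta\ge0$, the propagator of this equation is a contraction. Hence $0\le T_{\lambda,l}\le2$ for every path.

First, we compare $T_{\lambda,l}$ with the occupation integrals
\[
L_1(l)=\int_0^\tau|K(y(t)-l)|\,dt,\qquad L_2(l)=\int_0^\tau K(y(t)-l)^2\,dt .
\]
The difference $f-v_l$ solves the same equation with initial value $0$ and forcing term $-\lambda\zeta\Pi_{y(t)}v_l$. Duhamel's formula gives $\|f(t)-v_l\|\le\lambda L_1(l)$. Together with the identity $1-\langle f(\tau),v_l\rangle=\lambda\zeta\int_0^\tau\langle f(t),\Pi_{y(t)}v_l\rangle dt$ and $\E[\zeta]=1/e$, this yields
\begin{equation}\label{EqTwoSided}
\lambda L_2(l)/e-\lambda^2L_1(l)^2\le T_{\lambda,l}(y)\le\lambda L_1(l).
\end{equation}

Next, suppose that $|y|_\alpha\le1$ and $M(y)\ge z\ge1$. We show that some $T_{\lambda,l}(y)$ with $l$ close to $z$ is bounded below. The path has duration at least $1$ and spends at least one unit of time within distance $1$ of $z$. Hence $L_2(z)\ge1/4$, while $L_2\le m$ everywhere. Let $l\in\mathbb Z$ maximize $L_2(l)(1+|l-z|)^{-3/\delta}$. Then $L_2(l)\ge1/4$, we have $|l-z|\le(4m)^{\delta/3}\le m^{\delta/2}$, and
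\[
L_2(l')\le(1+|l'-l|)^{3/\delta}L_2(l)\qquad\text{for all }l'\in\mathbb Z.
\]
The time spent in $[l',l'+1)$ is at most $4L_2(l')$. By the rapid decay of $K$, it follows that $L_1(l)\le C_1L_2(l)$ for a constant $C_1=C_1(\delta)\ge1$. We choose $\lambda$ as the power of $2$ with $1/2<2eC_1^2\lambda L_2(l)\le1$. For large $m$ it lies in $[m^{-2},1]$, and \eqref{EqTwoSided} gives $T_{\lambda,l}(y)\ge1/(8e^2C_1^2)$.

Accordingly, we define for $1\le z\le m$
\[
F_z=8e^2C_1^2\sum_{|l-z|\le m^{\delta/2}}\ \sum_{\lambda\in2^{\mathbb Z}\cap[m^{-2},1]}T_{\lambda,l}.
\]
Then $0\le F_z\le Cm^{\delta/2}\log m$ everywhere, and $F_z(y)\ge1$ if $|y|_\alpha\le1$ and $M(y)\ge z$. If $M(y)\le z-m^\delta$, the upper bound in \eqref{EqTwoSided} and the rapid decay of $K$ give $F_z(y)\le1/m$.

Finally, we replace $F_z$ by a linear function of the signature. Picard iteration gives
\begin{equation}\label{EqDyson}
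T_{\lambda,l}(y)=\sum_{k\ge1}(-1)^{k-1}b_k\lambda^k\int_{\Sigma_k(\tau)}K(y(t_1)-l)\prod_{j=1}^{k-1}K\big(y(t_{j+1})-y(t_j)\big)\,K(l-y(t_k))\,dt .
\end{equation}
By \eqref{EqTail} with $\mu=m$, the terms beyond $k_0=\lceil4\sqrt m\rceil$ contribute at most $2^{-k_0}$. For $k\le k_0$, the integrand is the average under $\sigma^{\otimes(k+1)}$ of $e^{\ii(\xi_k-\xi_0)l}e^{\ii\phi}$, where
\[
\phi=\sum_{j=0}^{k-1}(\xi_j-\xi_k)\big(y(t_{j+1})-y(t_j)\big).
\]
By concavity of $t\mapsto t^\alpha$,
\begin{equation}\label{EqPhase}
|\phi|\le2k^{1-\alpha}m^\alpha|y|_\alpha\le L|y|_\alpha,\qquad L=10m^{(1+\alpha)/2}.
\end{equation}
We replace $e^{\ii\phi}$ by the Taylor polynomial of Lemma~\ref{LemTaylor} with $X=\lceil(e^2L)^{1/\theta}\rceil\ge70\sqrt m$ and take real parts. By Lemma~\ref{LemAlg}~(ii), the result has level at most $X+k_0$. By \eqref{EqTail}, it differs from $T_{\lambda,l}(y)$ by at most $2^{-k_0}+e^{2\sqrt m-X}\exp(|y|_\alpha^\gamma)$. Summing over $\lambda$ and $l$, we obtain $P_z\in\mathcal S_{X+k_0}$ with $|P_z(y)-F_z(y)|\le m^{-1}\exp(|y|_\alpha^\gamma)$. Then (D1)--(D3) hold for large $m$.
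\end{proof}

\begin{remark}
The construction gains from the fact that the projections $\Pi_a$ do not commute. The $k$-th power of the scalar integral $L_2(l)$ contains phases of size $km^\alpha|y|_\alpha$. In \eqref{EqDyson}, the inner factors involve only increments between \emph{consecutive} times, which saves the factor $k^\alpha$ in \eqref{EqPhase}.
\end{remark}

\subsection{Detectors from nested Poisson partitions}

The second construction cuts the path at random times and applies a detector for shorter paths to the pieces. We fix an integer $H\ge2/(\theta\delta)$ and set
\[
q=m^{1/H},\qquad\varrho=\big(\sqrt q\,(\log m)^2\big)^{1/\gamma}.
\]
The following induction step is proved in Appendix~\ref{AppStep}.

\begin{proposition}\label{PropStep}
Let $m$ be large, $1\le g\le m/q$ and $R\ge\varrho$. Given a $(g,R,\Delta,50)$-detector of level $N$ and degree $D$, there is a $(qg,R/\varrho,\Delta+m^{\delta/2},50)$-detector whose level $N'$ and degree $D'$ satisfy
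\begin{align*}
N'&\le Cq^{3/4}(\log m)^2\big(N+(R(qg)^\alpha)^{1/\theta}\big),\\
D'&\le Cq^{1/2}(\log m)^2\big(D+(R(qg)^\alpha)^{1/\theta}\big).
\end{align*}
\end{proposition}

\begin{corollary}\label{CorNested}
For large $m$, there is an $(m,1,m^\delta,m^\delta)$-detector whose level $N$ and degree $D$ satisfy
\[
N\le m^{\max(\frac\alpha\theta,\,\frac1{2\theta}+\frac14)+\delta},\qquad D\le m^{\max(\frac\alpha\theta,\,\frac1{2\theta})+\delta}.
\]
\end{corollary}
\begin{proof}
The constants $P_z=1$ for $z\le0$ and $P_z=0$ for $z\ge1$ form a $(1,\varrho^H,1,50)$-detector of level $0$. We apply Proposition~\ref{PropStep} with $g=q^h$ and $R=\varrho^{H-h}$ for $h=0,\dots,H-1$. This yields an $(m,1,1+Hm^{\delta/2},50)$-detector, which for large $m$ is of the required type. Its level is at most
\[
(\log m)^C\max_{0\le h<H}q^{(H-h)(\frac34+\frac1{2\gamma\theta})+(h+1)\frac\alpha\theta}.
\]
Since $\frac1{\gamma\theta}=\frac1\theta-1$ and $q^{\alpha/\theta}\le m^{\delta/2}$, the bound on $N$ follows. For the degree, $3/4$ is replaced by $1/2$.
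\end{proof}

\section{Global approximation rates for the running maximum}\label{SecMain}

We can now state and prove the main result.

\begin{theorem}[Approximation of the running maximum on $\Lambda_1^\alpha$]\label{ThmMain}
Let $\alpha\in(0,1]$, $\beta>0$, $\gamma\in(1,\infty]$ and $\theta=1-1/\gamma$. Define
\[
\kappa=\theta\min\left\{1,\frac{2\alpha}{1+\min(\alpha,\theta/2)}\right\},\qquad\kappa^*=\theta\min\{1,2\alpha\}.
\]
Then there is $c>0$ such that, for every $\epsilon>0$ and all sufficiently large $N$ (depending also on $\epsilon$),
\[
\frac{cN^{-\kappa}}{(\log N)^3}\le E_N\le N^{-\kappa+\epsilon},\qquad\frac{cN^{-\kappa^*}}{(\log N)^3}\le E_N^*\le N^{-\kappa^*+\epsilon}.
\]
The lower bounds remain true if the error is measured only on paths of duration $1$.
\end{theorem}
\begin{proof}
The lower bounds follow from Propositions~\ref{PropLines} and~\ref{PropTents}. For the upper bounds, let first $\gamma<\infty$. Since $\alpha\le(1+\alpha)/2$, we have
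\[
\min\Big\{\frac{1+\alpha}{2\theta},\ \max\Big(\frac\alpha\theta,\frac1{2\theta}+\frac14\Big)\Big\}=\frac1\theta\max\Big\{\alpha,\frac{1+\min(\alpha,\theta/2)}2\Big\}=\frac\alpha\kappa .
\]
Hence Proposition~\ref{PropDev} or Corollary~\ref{CorNested} provides an $(m,1,m^\delta,m^\delta)$-detector of level at most $m^{\alpha/\kappa+\delta}$. By Lemma~\ref{LemAssemble}, $E_N\le5m^{5\delta-\alpha}$ whenever $m$ is large and $m^{\alpha/\kappa+4\delta}\le N$. We take the largest such $m$, with $\delta$ small in terms of $\epsilon$. The same argument with the degree bound of Corollary~\ref{CorNested} applies to $E_N^*$.

Finally, the error on the unit ball is at most $e^\beta$ times the weighted error for any finite $\gamma$. As $\kappa$ and $\kappa^*$ are continuous in $\theta$, the case $\gamma=\infty$ follows by taking $\gamma$ large.
\end{proof}

\begin{corollary}[Lookback prices and expected signatures]\label{CorPrices}
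Let $\mathcal K$ be the set of paths of duration $1$ with $|x|_\alpha\le1$, and let $\kappa$ be as above with $\theta=1$. Then
\[
\sup\Big|\int M\,d\mu-\int M\,d\nu\Big|=N^{-\kappa+o(1)},
\]
where the supremum runs over all Borel probability measures $\mu,\nu$ on $\mathcal K$ whose expected signatures agree up to level $N$.
\end{corollary}
\begin{proof}
The set $\mathcal K$ is compact in the uniform topology, and $\mathcal S_N\subseteq C^0(\mathcal K)$ contains the constants. Hence the signed measures of norm at most $1$ that annihilate $\mathcal S_N$ are exactly the measures $(\mu-\nu)/2$ with $\mu,\nu$ as in the statement. By the Hahn--Banach and Riesz theorems, the supremum is twice the distance from $M$ to $\mathcal S_N$ in $C^0(\mathcal K)$. Theorem~\ref{ThmMain} completes the proof.
\end{proof}

\begin{remark}
We close with three comments on Theorem~\ref{ThmMain}.
\begin{enumerate}
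\item The lower bound for $E_N^*$ uses only that $P$ is a polynomial of degree at most $N$ on each finite dimensional space of paths on $[0,1]$. It therefore covers all Volterra polynomials. We have $\kappa<\kappa^*$ exactly when $\alpha<1/2+\theta/4$.
\item On the unit ball, $\kappa>\alpha$ for every $\alpha<1$, and such a rate cannot follow from Lipschitz continuity alone. Indeed, consider the paths made of $N+1$ tents of equal duration and of heights $0$ or $h=cN^{-\alpha}$. Assign to them the values $\pm h/2$ according to the parity of the number of nonzero tents. This extends to a $1$-Lipschitz functional for the uniform norm. It is orthogonal to $\mathcal P_N$ on these paths, so its distance to $\mathcal P_N$ is at least $h/2$.
\item The theorem identifies the exponents, but not the exact subpolynomial factors. It concerns the weighted supremum norm, and the mean squared error under a particular law, such as Wiener measure, may be smaller.
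\end{enumerate}
\end{remark}

\appendix

\section{Proof of Proposition~\ref{PropStep}}\label{AppStep}

\begin{proof}[Proof of Proposition~\ref{PropStep}]
Let $Q_l$, $d\le C\log m$ and $W$ be given by Lemma~\ref{LemAmp}. We fix $1\le z\le m$ and a path $y\in\Lambda_{qg}^\alpha$ of duration $\tau$, and we write $W=W(y)$ and $\Delta'=\Delta+m^{\delta/2}$. None of the polynomials chosen below depends on $y$.

\emph{Step 1: Long pieces.} For every interval $J\subseteq[0,\tau]$, we claim that
\begin{equation}\label{EqLong}
|Q_l(y^J)|\le W\quad\text{if }|J|\le g,\qquad|Q_l(y^J)|\le(4|J|/g)^{dN}W\quad\text{if }|J|>g.
\end{equation}
The first bound holds since $|y^J|_\alpha\le|y|_\alpha$. For the second, consider the dilated path $u\,y^J(\cdot/u)$ with $0<u\le g/|J|$. It has duration at most $g$ and H\"older seminorm $u^{1-\alpha}|y^J|_\alpha\le|y|_\alpha$. By Lemma~\ref{LemAlg}~(iii), the value of $Q_l$ on it is a polynomial in $u$ of degree at most $dN$, which is bounded by $W$ on $[0,g/|J|]$. Theorem~\ref{ThmClassical}~(i) bounds its value at $u=1$.

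\emph{Step 2: A score for each interval.} Let $\chi=K^2/\int K^2$. This nonnegative Schwartz function has integral $1$ and Fourier support in $[-2,2]$. By Poisson summation, $\sum_{l\in\mathbb Z}\chi(a+l)=1$ for all $a\in\mathbb R$. Put
\[
X=\big\lceil(2e^2R(qg)^\alpha)^{1/\theta}+6\log m\big\rceil,\qquad b=28(dN+X).
\]
We apply Lemma~\ref{LemTaylor} with $a=|y|_\alpha/R$ under the Fourier integral of $\chi$, using $|y(s)|\le(qg)^\alpha|y|_\alpha$. This gives real polynomials $\chi_l$ of degree less than $X$ with
\[
|\chi_l(y(s))-\chi(y(s)+l)|\le m^{-5}W\qquad(l\in\mathbb Z,\ 0\le s\le\tau).
\]
To suppress long intervals, we use
\[
\omega(t)=e^{-bt/g}\pi_b(t),\qquad\pi_b(t)=\sum_{j\le b/2}\frac{(bt/g)^j}{j!}.
\]
This is the probability that a Poisson variable of mean $bt/g$ is at most $b/2$. Hence $0\le\omega\le1$, and $\omega(t)\ge1/2$ for $t\le g/4$. For $t\ge g$, Chernoff's bound gives $\omega(t)\le2^{b/2}e^{-bt/(2g)}\le e^{-bt/(7g)}$. Since $4t/g\le e^{2t/g}$, we obtain
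\begin{equation}\label{EqOmega}
\omega(t)(4t/g)^{2dN}\le e^{-4X}\le m^{-3}\qquad(t\ge g).
\end{equation}
For $J=[s,t]\subseteq[0,\tau]$, we now define
\[
Z_J=\sum_{|l|\le3m}\chi_{l-z}(y(s))\,Q_l(y^J),\qquad Y_J=\omega(|J|)Z_J^2 .
\]
As $\sum_{|l|\le3m}|\chi_{l-z}(y(s))|\le\frac54W$, the bounds \eqref{EqLong} and \eqref{EqOmega} imply
\begin{equation}\label{EqY}
0\le Y_J\le2W^4\quad\text{for all }J,\qquad Y_J\le m^{-2}W^4\quad\text{if }|J|>g.
\end{equation}

Suppose that $|y|_\alpha\le1$, so that $W=1$. The indices $l$ with $|y(s)+l-z|\le m^{\delta/2}$ satisfy $|l|\le3m$. They carry all but at most $m^{-3}$ of the weights $\chi(y(s)+l-z)$. Lemma~\ref{LemAmp} therefore has two consequences.
\begin{enumerate}
\item[(a)] If $M(y)\le z-\Delta'$, then $M(y^J)\le l-\Delta$ for these $l$. Thus $|Z_J|\le3m^{-3}$ if $|J|\le g$, and by \eqref{EqY} we have $Y_J\le m^{-2}$ for all $J$.
\item[(b)] If $M(y)\ge z+\Delta'$, if $J$ contains a maximizer of $y$ and if $|J|\le g/4$, then $M(y^J)\ge l+\Delta$ for these $l$. Thus $|Z_J-1|\le3m^{-3}$, and $Y_J(2-Y_J)\ge1/2$.
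\end{enumerate}

\emph{Step 3: Combining the scores.} We cut $[0,\tau]$ into cells at the points of a Poisson process of intensity $16/g$, independent of $\zeta$. For $|y|_\alpha\le R$, we define
\[
F_z(y)=8e\,\E\Big[\re\Big(1-\prod_{J\text{ cell}}(1-\zeta Y_J)\Big)\Big].
\]
Here $Y_J\in[0,2]$, and therefore
\begin{equation}\label{EqFactor}
|1-\zeta Y_J|^2=1-Y_J(2-Y_J)|\zeta|^2\le1 .
\end{equation}
It follows that $0\le F_z\le16e<44$ and $F_z\le8e\,\E[\sum_JY_J]$. In case (a), this gives $F_z\le8e(16q+1)m^{-2}=o(1)$. In case (b), the cell containing a fixed maximizer has length at most $g/4$ with probability at least $1-2e^{-2}>1/2$. On this event, \eqref{EqFactor} bounds the modulus of the product by $1-|\zeta|^2/4$. Since $\E[|\zeta|^2]=1/e$, we obtain $F_z\ge1$.

Let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial in the scores of the cells. With $k_0=\lceil4\sqrt{34q}\rceil$, we define for every $y\in\Lambda_{qg}^\alpha$
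\[
\widetilde F_z(y)=8e\sum_{k=1}^{k_0}(-1)^{k-1}b_k\,\E[\mathsf e_k].
\]
The number of cells is $1$ plus a Poisson variable of mean at most $16q$. The expected number of $k$-element sets of cells is thus at most $(16q+1)^k/k!$, and \eqref{EqY} gives $0\le\E[\mathsf e_k]\le(34qW^4)^k/k!$. By \eqref{EqTail}, for large $m$,
\begin{equation}\label{EqTrunc}
|\widetilde F_z-F_z|\le8e\,2^{-k_0}\quad\text{if }|y|_\alpha\le R,\qquad|\widetilde F_z|\le W^{5k_0}\quad\text{if }|y|_\alpha>R,
\end{equation}
where the second bound uses $W\ge e$.

\emph{Step 4: Polynomial dependence on time.} We classify ordered $k$-tuples of distinct cells $J_1<\dots<J_k$ according to which of the $k+1$ gaps between $0,J_1,\dots,J_k,\tau$ are empty. In each of these $2^{k+1}$ classes, the endpoints other than $0$ and $\tau$ are a fixed number $n\le2k$ of Poisson points $t_1<\dots<t_n$. Each $J_i$ is then a prescribed one of the intervals $[t_j,t_{j+1}]$. The $J_i$ are cells exactly when they contain no further Poisson point. By the multivariate Mecke equation (see \cite[Theorem~4.4]{lp}), the class contributes
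\begin{equation}\label{EqMecke}
\Big(\frac{16}g\Big)^n\int_{\Sigma_n(\tau)}e^{-(16+b)U/g}\prod_{i=1}^k\pi_b(|J_i|)Z_{J_i}^2\,dt,\qquad U=\sum_{i=1}^k|J_i|,
\end{equation}
to $\E[\mathsf e_k]$. Apart from the exponential, the integrand has the form required in Lemma~\ref{LemAlg}~(ii).

Because the cells are distinct, $U\le qg$, so $u=(16+b)U/g$ lies in $[0,2bq]$. Let $V=4bk_0\log m$. By Theorem~\ref{ThmClassical}~(iv), we can replace $e^{-u}$, with error at most $e^{-V}$, by a polynomial of degree at most
\[
C\sqrt{V(V+2bq)}\le Cbq^{3/4}\log m .
\]
Let $P'_z$ be the result of making this replacement in every term \eqref{EqMecke} of $\widetilde F_z$. By Lemma~\ref{LemAlg}~(ii), $P_z'$ is a linear function of the signature with
\[
N'\le Cbq^{3/4}\log m+k_0\big(b/2+2dN+2X+2\big),\qquad D'\le2k_0(dD+X).
\]
These imply the asserted bounds on level and degree.

It remains to control the error of the replacement. We have $\pi_b(|J|)\le q^{b/2}e^b$, and $Z_J^2\le2(4q)^{2dN}W^4$ by \eqref{EqLong}. Hence each factor of the product in \eqref{EqMecke} is at most $m^{2b}W^4$. Moreover, $(16/g)^n$ times the volume of $\Sigma_n(\tau)$ is at most $(16q)^{2k}$. Summing over the classes and over $k\le k_0$ gives
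\[
|P_z'-\widetilde F_z|\le e^{-V}m^{3bk_0}W^{4k_0}\le m^{-1}W^{4k_0}.
\]
For $|y|_\alpha\le R$, this and \eqref{EqTrunc} show that $P_z'=F_z+o(1)$ uniformly. Therefore $|P'_z|\le50$ on these paths, and (D2) and (D3) hold with $\Delta'$ by Step~3. For $|y|_\alpha>R$, we have
\[
|P'_z(y)|\le2W^{5k_0}=2\exp\big(5k_0d(|y|_\alpha/R)^\gamma\big)\le2\exp\big((\varrho|y|_\alpha/R)^\gamma\big),
\]
since $5k_0d\le\sqrt q(\log m)^2$ for large $m$. This proves (D1) with $R/\varrho$ in place of $R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aa} S.~Aaronson and A.~Ambainis. Quantum search of spatial regions. \emph{Theory Comput.}, 1:47--79, 2005.

\bibitem{abijaber} E.~Abi Jaber, D.~Bastide, R.~P\'echeul, and C.~Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.

\bibitem{bernstein} S.~Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.}, 37:1--57, 1914.

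\bibitem{bkt} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. \emph{Theory Comput.}, 16, 2020.

\bibitem{cp} M.~Ceylan and D.~J. Pr\"omel. Global universality via discrete-time signatures. arXiv:2603.09773, 2026.

\bibitem{chen} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.}, 65:163--178, 1957.

\bibitem{cl} I.~Chevyrev and T.~Lyons. Characteristic functions of measures on geometric rough paths. \emph{Ann. Probab.}, 44:4049--4082, 2016.

\bibitem{ckm} S.~Cox, A.~Khedher, and T.~Maessen. Universal approximation by signatures for infinite-dimensional rough paths. arXiv:2603.03058, 2026.

\bibitem{cst} C.~Cuchiero, P.~Schmocker, and J.~Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.

\bibitem{dl} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

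\bibitem{fv} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{gocwin} M.~Go\'cwin. On the complexity of searching for a maximum of a function on a quantum computer. \emph{Quantum Inf. Process.}, 5:31--41, 2006.

\bibitem{hl} B.~Hambly and T.~Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171:109--167, 2010.

\bibitem{horvath} B.~Horvath, W.~Su, W.~Su, B.~Wang, and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

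\bibitem{levin} D.~Levin, T.~Lyons, and H.~Ni. Learning from the past, predicting the statistics for the future, learning an evolving system. arXiv:1309.0260, 2013.

\bibitem{lubinsky} D.~S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surv. Approx. Theory}, 3:1--105, 2007.

\bibitem{lnp} T.~Lyons, S.~Nejad, and I.~Perez Arribas. Non-parametric pricing and hedging of exotic derivatives. \emph{Appl. Math. Finance}, 27:457--494, 2020.

\bibitem{ns} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4:301--313, 1994.

\bibitem{sv} S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9:125--210, 2014.

\bibitem{sarantopoulos} Y.~Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. \emph{Math. Proc. Cambridge Philos. Soc.}, 110:307--312, 1991.

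\bibitem{st} P.~Schmocker and J.~Teichmann. Weighted universal approximation of differentiable maps on infinite-dimensional manifolds. arXiv:2606.09820, 2026.

\bibitem{sherstov} A.~A. Sherstov. Algorithmic polynomials. \emph{SIAM J. Comput.}, 49:1173--1231, 2020.

\bibitem{zhao} G.~Zhao. Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292, 2026.

\end{thebibliography}
\end{document}
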